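# When abstinence makes prevalence cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** People choose their number of partners given current prevalence in the partner pool, and infection rates follow a susceptible-infected model. With quadratic search cost and any finite number of types, every epidemic converges if no type would abstain at any prevalence below one. This threshold is sharp. With three types, a uniform abstinence campaign that crosses it by an arbitrarily small amount can create an attracting cycle and prevent almost every epidemic from converging, although the equilibrium at each instant and the endemic steady state are both unique. For general smooth convex costs, a steady state that passes the two static stability tests is locally stable if a unit of abstinence raises pool prevalence by at most three units in the short run. The constant three is the best possible.

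&nbsp;

Heinsalu (2019) shows that a uniform shift of preferences towards abstinence makes the pool of partners more dangerous in the short run, meaning at given infection rates. He suggests embedding the model in a susceptible-infected (SI) epidemic to obtain the long run effects. Long run effects are usually found by comparing steady states, which presumes that the epidemic settles down. This paper asks whether it does.

The answer depends on whether anyone can be scared into complete abstinence. Suppose that every type values its first match at least as much as the expected harm from a partner known to be infected. With the quadratic search cost of the original model, every epidemic then converges to the same steady state. This holds for any finite number of types, any population shares and any transmission rate.

A campaign that takes the least eager type below this threshold can destroy convergence. With two types, the only endemic steady state may be the middle one of three short run equilibria, which is the one discarded as unstable. Pool prevalence then fails to converge under every selection among the other equilibria. With three types, no selection problem is needed. Equilibrium may be unique at all infection rates, yet almost every epidemic fluctuates forever, and there is an attracting cycle along which the least eager people keep leaving and rejoining the pool.

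The cycle combines three forces. When the pool becomes riskier, the most eager people barely react, so their infection rate rises, and it does so quickly. Moderately eager people cut their number of partners more than proportionally, so their infection rate falls, but slowly. The entry and exit of the least eager, who are rarely infected, amplifies the effect of both changes on the pool. Fast positive and slow negative feedback, amplified enough, generate oscillation.

The required amplification can be measured by the short run effect of abstinence itself. Take any smooth convex search cost and a steady state that passes the short run and long run slope tests for stability. It can be dynamically unstable only if lowering everyone's benefit from a match raises pool prevalence at a rate above three. Instability is possible at rates arbitrarily close to three.

### Literature

The model is due to Kremer (1996), who found its multiple equilibria and studied steady states with endogenous behaviour. Heinsalu (2019) derives the short run effects of preference changes. Whitaker and Renton (1992), Kremer and Morcom (1998) and Muscillo, Pin and Razzolini (2020) show that exogenous cuts in activity can increase infection. The present paper concerns convergence to the steady state, rather than its level.

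With fixed contact rates, global convergence is the theorem of Lajmanovich and Yorke (1976). In their system, more infection in one group never reduces infection in another. Best responses remove this monotonicity. Proposition 2 below restores convergence under a sharp condition on preferences.

Oscillations are known in behavioural epidemic models that have a state variable besides the infection rates. Examples are the size of a core group (Velasco-Hernández, Brauer and Castillo-Chavez, 1996), immunity (Aadland, Finnoff and Huang, 2013), gradually adjusting strategies (Hayashi and Eisenberg, 2016), filtered observations (Zhou, Levin and Leonard, 2020) and link densities (Achterberg, Sensi and Sottile, 2024). Here the infection rates are the only state, and everyone best responds at once to correct beliefs. The convergence threshold, the cycles in this model and the constant three appear to be new.

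The convergence proof uses a Lyapunov function of Volterra's logarithmic form, as in Guo, Li and Shuai (2006), with weights specific to this model. The cycle comes from a focus-node boundary bifurcation, known in planar systems (Freire et al., 1998; Simpson, 2019). The calculation of its multiplier follows the approach of Carmona, Fernández-Sánchez and Novaes (2021).

## 1 Partner choice during an epidemic

There are $n\ge2$ types with population shares $\alpha_k>0$ and benefits $0<\theta_1<\dots<\theta_n$. Write $E[z]=\sum_k\alpha_kz_k$. The state is the vector $Y\in[0,1)^n$ of infection rates, and $S_k=1-Y_k$.

If a random partner is infected with probability $W$, then type $k$ obtains $(\theta_k-W)i-\psi i^2$ from $i\ge0$ partners per unit of time. The best response is $x_k(W)/(2\psi)$, where
$$x_k(W)=\max\{0,\theta_k-W\}.$$
The expected harm from an infected partner is normalised to one. Thus $\theta_1\ge1$ says that nobody abstains at any $W<1$. A *uniform abstinence campaign* subtracts the same amount from every $\theta_k$.

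An *equilibrium* at $Y$ is a pool prevalence $W<\theta_n$ that equals the activity-weighted mean of $Y$. Equivalently,
$$\delta(W):=E[x(W)(W-Y)]=0.\tag{1}$$
If $\max_kY_k\ge\theta_n$, then $W=\max_kY_k$ with nobody active also counts as an equilibrium, as in Heinsalu (2019). An equilibrium is *unstable* if $\delta'(W)<0$.

Measure time so that infected people are replaced by uninfected ones at rate one. Infection rates follow
$$\dot Y_k=\lambda_k(W)(1-Y_k)-Y_k,\qquad \lambda_k(W):=bWx_k(W),\tag{2}$$
where $b>0$ is the transmission rate divided by $2\psi$. A *path* is an absolutely continuous solution of (2) on $[0,\infty)$ with $Y(0)\ne0$, in which $W(t)$ is an equilibrium at $Y(t)$ for every $t$. Each path stays in a compact subset of $[0,1)^n$, because the $\lambda_k$ are bounded.

At constant $W$, the infection rates tend to $\hat Y_k(W)=\lambda_k/(1+\lambda_k)$. Substituting these into $\delta$ gives $Wf(W)$, where
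$$f(W):=E\left[x-\frac{bx^2}{1+bWx}\right].$$
The *endemic steady states* correspond to the zeroes of $f$ in $(0,\min\{1,\theta_n\})$.

## 2 The effects of abstinence on convergence

The first lemma collects facts that hold under any selection of equilibria.

**Lemma 1.**

1. *The function $f$ is concave on each interval on which the set of active types is constant.*
2. *If $f(0)<0$, then $\liminf W(t)>0$ on every path.*
3. *If $W(t)$ converges on a path, then $Y(t)$ converges to zero or to an endemic steady state.*

*Proof.* 1) The square of an affine function divided by a positive concave function is convex.

2) Let $Z=E[\theta Y]$, which stays positive. As $Z\to0$, (1) gives $W=(1+o(1))Z/E[\theta]$, so
$$\dot Z=\big(bE[\theta^2]/E[\theta]-1+o(1)\big)Z.$$
This is positive for small $Z$, because $f(0)=E[\theta]-bE[\theta^2]<0$. Hence $\liminf Z>0$. Whenever $W<\theta_1$, (1) gives $Z\le(1+E[\theta])W$.

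3) If $W(t)\to W_\infty$, then $Y(t)\to\hat Y(W_\infty)$. The inequality $W\le\max_kY_k$ excludes $W_\infty\ge\theta_n$. Thus (1) passes to the limit and $W_\infty f(W_\infty)=0$. ∎

The first main result shows that comparing steady states is justified when nobody can be driven out of the pool. The proofs of all propositions are in the Appendix.

**Proposition 2.** *Let $\theta_1\ge1$. Then equilibrium is unique at every state. If $bE[\theta^2]\le E[\theta]$, then every path converges to zero. Otherwise there is exactly one endemic steady state, and every path converges to it.*

The force of infection $\lambda_k$ decreases in $W$ once $W>\theta_k/2$. Proposition 2 therefore covers populations in which a riskier pool raises the infection rates of some types and lowers those of others. Two of the three forces described in the introduction may be present, but they cannot sustain a cycle.

The threshold cannot be lowered, even in the original two-type model.

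**Proposition 3.** *Let $n=2$, $\theta_1<1$ and $\theta_2<2\theta_1$. For a nonempty open set of $(\alpha_2,b)$, there is exactly one endemic steady state, and its pool prevalence is an unstable equilibrium. Paths that never use an unstable equilibrium exist from every nonzero state with $Y_1\le Y_2$. On none of them does $W(t)$ converge.*

**Example 1.** Take $\alpha_2=0.55$ and $b=20$. If $\theta=(1,1.1)$, then every path converges. A uniform campaign of size $0.48$ leads to $\theta=(0.52,0.62)$. Now $W=1/2$, $Y=(1/6,6/11)$ is a steady state. It is the only endemic one, because $b(\theta_2-\theta_1)(1-\theta_1)=0.96<1$ makes $f$ positive on $[\theta_1,\theta_2)$, and $f$ is concave below $\theta_1$. At these infection rates, the equilibria are $0.45$, $1/2$ and $6/11$. The steady state requires the middle one, at which $\delta'=-0.05$.

Proposition 3 relies on a coordination problem. The second main result shows that fluctuations also arise without one.

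**Proposition 4.** *Let $n=3$ and fix any $\theta_1\in(1/2,1)$. There is a nonempty open set of $(\theta_2,\theta_3,\alpha,b)$, with $\theta_2>1$, on which:*

1. *equilibrium is unique at every state, and there is exactly one endemic steady state;*
2. *from Lebesgue almost every initial state, neither pool prevalence $W(t)$ nor population prevalence $E[Y(t)]$ converges;*
3. *there is a locally attracting periodic path, on which type 1 alternates between activity and abstinence.*

Adding $1-\theta_1$ to all three benefits gives a population covered by Proposition 2. Since $\theta_1$ may be arbitrarily close to one, an arbitrarily small uniform campaign can turn global convergence into permanent fluctuation.

The last result bounds how strong adverse selection must be for an apparently stable steady state to repel. It allows any strictly convex search cost, so that $x_k(W)=g(\theta_k-W)$ for a nondecreasing $g\ge0$. The definitions of $\delta$ and $f$ are unchanged.

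Call an endemic steady state *statically stable* if $g$ is continuously differentiable near each $\theta_k-W$, and
$$\delta'(W)>0,\qquad f'(W)>0.$$
The first inequality is the short run test in Heinsalu (2019). The second is its long run counterpart: it says that a lower $b$ lowers steady state pool prevalence. Near such a steady state, follow the equilibrium that varies continuously with $Y$. Define the *abstinence multiplier* $\mu$ as the derivative of $W$ with respect to the size of a uniform campaign, holding $Y$ at its steady state value.

**Proposition 5.** *A statically stable steady state with $\mu\le3$ is locally asymptotically stable. For every $\epsilon>0$, there is a three-type population with a smooth strictly convex cost that has a statically stable steady state with $\mu<3+\epsilon$ at which the linearisation of (2) has two eigenvalues with positive real parts.*

## 3 Discussion

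Prevention and abstinence move a population in opposite directions relative to the threshold. Suppose prevention multiplies the transmission probability by $\kappa<1$. After the harm from an infected partner is renormalised to one, each $\theta_k$ becomes $\theta_k/\kappa$. Prevention thus preserves the hypothesis of Proposition 2, and establishes it when $\kappa\le\theta_1$. A rise in $\psi$ only changes $b$, so it also preserves the hypothesis. A uniform abstinence campaign can break it.

Heinsalu (2019) notes that the long run reinforces his results if a riskier pool raises the infection rates of all types. The fluctuations found here occur where that proviso fails for some type.

The threshold in Proposition 2 is specific to quadratic cost, because the unstable examples in Proposition 5 allow $\theta_1\ge1$. The cycle constructed for Proposition 4 has a small amplitude and uses a small, very active core group. No claim is made that such parameters are common, or that this cycle attracts almost every path. Payoffs throughout are those of the original model, in which the cost of a risky match does not depend on one's own chance of being infected already.

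## A Appendix

### Proof of Proposition 2

Write $\eta_k=\theta_k-1\ge0$. On $[0,1]$, the function $\delta$ is a concave quadratic with $\delta(0)\le0<\delta(1)=E[\eta S]$. Thus equilibrium is unique, satisfies $\delta'(W)>0$ and is smooth in $Y$.

The function $f$ is concave on $[0,1]$, with $f(1)>0$. If $f(0)<0$, let $W^*$ be its unique zero. Otherwise set $W^*=0$. In either case, $f<0$ on $(0,W^*)$ and $f>0$ on $(W^*,1)$. It suffices to prove that $W(t)\to W^*$.

**Step 1: bounds on limit points.** Define
$$a_k(v)=\frac{\theta_k-v}{1-v}=1+\frac{\eta_k}{1-v},$$
so that $\lambda_k(v)=bv(1-v)a_k(v)$. Equation (1) says $E[xS]=(1-W)E[x]$, or
$$E[a(W)S]=E[\theta]-W.\tag{3}$$
Also,
$$F(v):=E\left[\frac{a(v)}{1+\lambda(v)}\right]-E[\theta]+v=\frac{vf(v)}{1-v}.$$

Fix a path. Let $\underline W=\liminf W(t)$ and $\overline W=\limsup W(t)<1$. Set
$$N_k(v)=\frac{a_k(v)}{1+\max_{[0,v]}\lambda_k},\qquad M_k=\frac{a_k(\underline W)}{1+\min\{\lambda_k(\underline W),\lambda_k(\overline W)\}}.$$
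Because $\dot S_k=1-(1+\lambda_k)S_k$, every limit point of $1/S_k$ lies between the minimum and maximum of $1+\lambda_k$ on $[\underline W,\overline W]$. By concavity, the minimum is at an endpoint. Taking limits in (3) along times at which $W$ tends to $\overline W$, and to $\underline W$, gives
$$E[N(\overline W)]\le E[\theta]-\overline W,\qquad E[M]\ge E[\theta]-\underline W.\tag{4}$$

If $\underline W+\overline W\le1$, then $\lambda_k(\underline W)\le\lambda_k(\overline W)$ for all $k$. The second inequality in (4) then reads $F(\underline W)\ge0$. Together with Lemma 1(2), this proves
$$\underline W+\overline W\le1\quad\Longrightarrow\quad\underline W\ge W^*.\tag{5}$$

**Step 2: convergence when $W^*\le1/2$.** Each $\lambda_k$ increases on $[0,\theta_k/2]$, so $E[N(v)]-E[\theta]+v$ equals $F(v)$ for $v\le1/2$.

On $[1/2,1)$, each $N_k$ is nondecreasing. Indeed, $1/N_k(v)=1/a_k(v)+bv(1-v)$ for $v\le\theta_k/2$, and the denominator of $N_k$ is constant for larger $v$. Hence $E[N(v)]-E[\theta]+v>0$ on $(W^*,1)$. Now (4) gives $\overline W\le W^*$, and (5) gives $\underline W\ge W^*$.

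Assume $W^*>1/2$ for the rest of the proof.

**Step 3: $\underline W\ge1/2$.** Suppose $\underline W<1/2$. By (5), $\underline W+\overline W>1$, so $\overline W>1/2$. Differentiating (1) along the path and using $x_k\ge1-W$ yields
$$\delta'(W)\dot W=W\big(bE[x^2S]-E[x]\big)\ge WE[x]\big(b(1-W)^2-1\big).$$
If $b\ge4$, then $W$ cannot decrease while below $1/2$, which contradicts $\underline W<1/2<\overline W$. Thus $\beta:=b/4<1$.

Let $\tau=2\overline W-1\in(0,1)$. The claim is that, for every $k$,
$$M_k-N_k(\overline W)\le\tau/2.\tag{6}$$
Drop the index $k$ and put $A=1+2\eta$, so that $a(\underline W)\le A\le a(\overline W)$. Since
$$b\underline W(1-\underline W)\ge b\overline W(1-\overline W)=\beta(1-\tau^2),$$
both $\lambda(\underline W)$ and $\lambda(\overline W)$ are at least $\beta(1-\tau^2)a(\underline W)$. Therefore
$$1/M\ge1/A+\beta(1-\tau^2).$$

If $\eta\ge\tau$, then $\overline W\le\theta/2$. In this case $1/N(\overline W)=1/a(\overline W)+\beta(1-\tau^2)\le1/M$, and (6) holds.

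If $\eta<\tau$, put $e=\eta\tau/(1-\tau)\ge\eta^2$. Then
$$N(\overline W)=\frac{A+2e}{1+\beta A+\beta\eta^2}\ge\frac{A+e}{1+\beta A},$$
because $e(1+\beta A)\ge(A+e)\beta\eta^2$. It follows that
$$(1+\beta A)\big(M-N(\overline W)\big)\le\frac{\beta\tau^2A^2}{1+\beta(1-\tau^2)A}-\frac{\tau(A-1)}{2(1-\tau)}.$$
The derivative of the right side in $A$ is at most $\frac{\tau^2}{1-\tau^2}-\frac{\tau}{2(1-\tau)}\le0$. Its value at $A=1$ is at most $\beta\tau$. Thus $M-N(\overline W)\le\beta\tau/(1+\beta)\le\tau/2$, which proves (6).

Combining (4) and (6) gives $\overline W-\underline W\le\overline W-1/2$, a contradiction.

**Step 4: a Lyapunov function where $W\ge1/2$.** Stars denote steady state values. Write
$$y=Y-Y^*,\qquad w=W-W^*,\qquad \sigma=1-W,\qquad\sigma^*=1-W^*.$$
Define
$$V=E\left[c\left(S-S^*-S^*\ln\frac S{S^*}\right)\right],\qquad c_k=\frac{x_k^*}{\eta_k+W^*}.$$
Then $V\ge0$, with equality only at $Y^*$. Equation (2) gives
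$$\frac{\dot S_k}{S_k}=\frac{y_k}{S_kS_k^*}-bw(\theta_k-W-W^*),$$
so
$$\dot V=E\left[-\frac{cy^2}{SS^*}+bc(\theta-W-W^*)wy\right].$$

Use $x^*=x+w$, $E[xS]=\sigma E[x]$, $E[x^*S^*]=\sigma^*E[x^*]$ and (3) to obtain
$$E[x^*y]=w\big(\sigma^*+E[x]-E[S]\big)=wE[\sigma^*+\eta S/\sigma].$$
Let $K=W/W^*$. Add to $\dot V$ the zero term $bKw\big(E[x^*y]-wE[\sigma^*+\eta S/\sigma]\big)$. Since $Kx_k^*=c_k(K\eta_k+W)$, the result is
$$\dot V=E\left[-\frac{c}{SS^*}y^2+bcL\,wy-bK\left(\sigma^*+\frac{\eta S}{\sigma}\right)w^2\right],\qquad L_k:=\sigma^*+(1+K)\eta_k.$$

The $k$th summand is a negative definite form in $(y_k,w)$ if
$$bc_kS_k^*L_k^2<4K(\sigma^*/S_k+\eta_k/\sigma).$$
Because $bx_k^*S_k^*=Y_k^*/W^*<1/W^*$ and $S_k\le1$, it is enough that
$$L_k^2\le4W(W^*+\eta_k)(\sigma^*+\eta_k/\sigma).\tag{7}$$
By the Cauchy–Schwarz inequality, the right side of (7) is at least
$$\left(2\sqrt{WW^*\sigma^*}+2\eta_k\sqrt{W/\sigma}\right)^2.$$
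For $W,W^*\ge1/2$, we have $\sigma^*\le2\sqrt{WW^*\sigma^*}$ and
$$(1+K)^2\sigma\le(1+2W)^2(1-W)=1+3W-4W^3\le4W.$$
This proves (7). Hence $\dot V<0$ whenever $W\ge1/2$ and $Y\ne Y^*$.

The set of limit points of the path is compact and invariant in both time directions. By Step 3, $W\ge1/2$ on this set. At a maximiser of $V$ on it, invariance forces $\dot V=0$, so the maximiser is $Y^*$. The set is therefore $\{Y^*\}$. ∎

### Linearisation and a boundary lemma

At an endemic steady state where the $x_k$ are differentiable, set
$$D=\delta'(W),\qquad p_k=1+\lambda_k(W),\qquad u_k=\lambda_k'(W)S_k,\qquad r_k=\alpha_kx_ku_k.$$
Differentiating $Wf(W)=E[x(W)(W-\hat Y(W))]$ gives
$$Wf'(W)=D-\sum_k r_k/p_k.\tag{8}$$
If $D\ne0$, then $\partial W/\partial Y_k=\alpha_kx_k/D$. The Jacobian of (2) is then $-\operatorname{diag}(p)$ plus a matrix of rank one, and its characteristic polynomial is
$$\prod_k(s+p_k)\cdot\left(1-\frac1D\sum_k\frac{r_k}{s+p_k}\right).\tag{9}$$
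With quadratic cost,
$$r_k=\frac{\alpha_kY_k(x_k-W)}{W},\qquad D=\sum_{k\text{ active}}\alpha_k(x_k+Y_k-W).\tag{10}$$
At $W=\theta_1$, these formulas hold for one-sided derivatives, with type 1 counted as active on the left.

**Lemma 6.** *Let $\theta_1<1$. Suppose that at $b=b_0$, the function $f$ vanishes at $\theta_1$, has a positive left derivative there, and is nonnegative on $[\theta_1,\min\{1,\theta_n\})$. Then for $b$ slightly below $b_0$, we have $f(0)<0$ and exactly one endemic steady state. Its pool prevalence is a simple zero of $f$, lies below $\theta_1$, and tends to $\theta_1$ as $b\uparrow b_0$.*

*Proof.* At $b_0$, concavity gives $f<0$ on $[0,\theta_1)$. Lowering $b$ strictly raises $f$ at every $W<\theta_n$. Thus $f$ becomes positive from $\theta_1$ onwards, while its value at any fixed $W<\theta_1$ stays negative for $b$ close to $b_0$. A concave function with $f(0)<0<f(\theta_1)$ has exactly one zero between these points, and it is simple. ∎

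### Proof of Proposition 3

Let $b_0=1/[(\theta_2-\theta_1)(1-\theta_1)]$. On $[\theta_1,\min\{1,\theta_2\})$, the sign of $f$ is that of $1-b(\theta_2-W)(1-W)$. At $b_0$, this is zero at $\theta_1$ and positive above it.

At $W=\theta_1$ and $b=b_0$, the steady state is $Y=(0,\theta_1)$. From the left, (10) gives
$$D=\alpha_2\theta_2-\theta_1,\qquad\sum_kr_k/p_k=\alpha_2(\theta_2-2\theta_1)(1-\theta_1)<0.$$
Choose $\alpha_2$ slightly below $\theta_1/\theta_2$, so that $\sum_kr_k/p_k<D<0$. By (8), Lemma 6 applies. For $b$ slightly below $b_0$, the unique endemic steady state therefore has $D<0$. The conditions $b<b_0$, $f(0)<0$ and $D<0$ are open.

If $W(t)$ converged on a path, then by Lemma 1 the limit would be this steady state. The equilibrium used would then be unstable at all large times.

It remains to construct paths that avoid unstable equilibria. The region $Y_1\le Y_2$ is forward invariant, because $\lambda_1\le\lambda_2$. Let $q(W)=E[(\theta-W)(W-Y)]$. This concave quadratic equals $\delta$ on $[0,\theta_1]$, and
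$$q(0)\le0,\qquad q(\theta_1)=\alpha_2(\theta_2-\theta_1)(\theta_1-Y_2).$$
Near any given state, select an equilibrium as follows.

- If $Y_2>\theta_1$, use $W=Y_2$.
- If $Y_2<\theta_1$, or if $Y_2=\theta_1$ and $q'(\theta_1)<0$, use the smaller root of $q$. At all nearby states, this root is simple and below $\theta_1$.
- If $Y_2=\theta_1$ and $q'(\theta_1)\ge0$, use $W=Y_2$ at nearby states with $Y_2\ge\theta_1$, and the smaller root of $q$ at the others. Both values are near $\theta_1$, so $\dot Y_2$ is near $\theta_1(b/b_0-1)<0$. The solution therefore changes rule at most once in the neighbourhood.

None of these equilibria is unstable. Each rule is continuous up to the boundary of the region where it is used, so Peano's theorem gives local solutions. By compactness, their durations can be bounded below uniformly. Concatenating them gives a path. ∎

### Proof of Proposition 4

**Step 1: parameters.** Multiplying all $\alpha_k$ by a constant changes neither (1) nor (2), so normalise $\alpha_2=1$. Fix $\theta_2\in(1,2\theta_1)$. In this step, everything is evaluated at $W=\theta_1$, so $1-W<x_2<W$.

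For small $h>0$, take $b_0=h^3$ and choose $\theta_3$ so that $\lambda_3=h^{-2}$. Let $Y^0=\hat Y(\theta_1)$, which has $Y_1^0=0$. Choose $\alpha_3$ to make $f(\theta_1)=0$:
$$\alpha_3x_3=\frac{x_2(W-Y_2^0)}{Y_3^0-W}\longrightarrow\frac{x_2W}{1-W}\quad\text{as }h\to0.$$
Then $\alpha_3=O(h^5)$ and $E[Y^0]=O(h^3)$. With $R=x_2/(1-W)>1$, formula (10) gives
$$r_2\sim-h^3x_2(W-x_2),\qquad r_3\to R,\qquad p_2\to1,\qquad p_3\sim h^{-2}.$$

Let $D_{\rm out}$ and $D_{\rm in}$ be the right and left derivatives of $\delta$, which correspond to type 1 being out of and in the pool. By (10),
$$D_{\rm out}\to R-W>0,\qquad D_{\rm in}=D_{\rm out}-\alpha_1W.$$
For $j\in\{{\rm in},{\rm out}\}$, the block of the Jacobian for types 2 and 3 has trace and determinant
$$T_j=\frac{r_2+r_3}{D_j}-p_2-p_3,\qquad\Delta_j=p_2p_3\left(1-\frac G{D_j}\right),$$
where $G:=r_2/p_2+r_3/p_3\sim Rh^2$. The trace vanishes at $D_0:=(r_2+r_3)/(p_2+p_3)\sim Rh^2$. Moreover,
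$$D_0-G=-\frac{r_2p_3/p_2+r_3p_2/p_3}{p_2+p_3}>0$$
for small $h$, since the first term in the numerator is negative of order $h$ and the second is $O(h^2)$. Also $T_{\rm out}\sim-h^{-2}$ and $\Delta_{\rm out}\sim h^{-2}$.

Fix a small $h$. Then choose $\alpha_1>0$ so that $D_{\rm in}$ is slightly below $D_0$. The following properties hold:

- $D_{\rm in}>\max\{G,E[Y^0]\}$ and $0<\Delta_{\rm in}<\Delta_{\rm out}$.
- The "in" block has nonreal eigenvalues, and $T_{\rm in}>0$.
- The "out" block has real eigenvalues $-\kappa_1,-\kappa_2$, with $0<\kappa_1<\kappa_2$.

Finally, take $b=b_0-\epsilon$ with $\epsilon>0$ small.

**Step 2: uniqueness.** By (10), $E[\theta-2\theta_1]=D_{\rm in}-E[Y^0]>0$. At every state and every $v<\theta_1$, it follows that $\delta'(v)=E[\theta+Y-2v]>0$. On $[\theta_1,1]$, the function $\delta$ is concave, with $\delta(1)>0$. Since $\delta(0)\le0$, it has exactly one zero in $[0,1]$, and its one-sided derivatives there are positive. Equilibrium is thus unique and locally Lipschitz in $Y$.

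At $b_0$, concavity and $f(\theta_1)=0<f(1)$ give $f\ge0$ on $[\theta_1,1]$. By (8) and $D_{\rm in}>G$, Lemma 6 applies. This proves part 1.

**Step 3: failure to converge.** As $\epsilon\to0$, the roots of (9) at the endemic steady state tend to $-1$ and the two eigenvalues of the "in" block. For small $\epsilon$, the steady state is therefore hyperbolic, and its local stable manifold is a curve.

A path converging to the steady state lies on this curve at some integer time. The flow over a fixed time has a locally Lipschitz inverse, so the initial states of such paths form a null set. By Lemma 1, $W(t)$ fails to converge on every other path.

By (1) and (2), $m=E[Y]$ satisfies $\dot m=bW(1-W)E[x(W)]-m$. If $m$ converges, then $\dot m\to0$, because $\dot m$ is uniformly continuous. So $W(1-W)E[x(W)]$ converges. This function of $W$ takes each value finitely often on $[0,1]$, and $W(t)$ is continuous, so $W(t)$ converges. This proves part 2.

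**Step 4: the cycle.** Write $Y=Y^0+\epsilon y$ and $W=\theta_1+\epsilon w$. With the constants from Step 1, let $\ell=\alpha_2x_2y_2+\alpha_3x_3y_3$. Since $\delta(\theta_1)=-\epsilon\ell$, type 1 is active exactly when $\ell<0$.

Apply the implicit function theorem to each of the two polynomial pieces of $\delta$. On each side of the plane $\ell=0$, the rescaled vector field extends smoothly across the plane and to $\epsilon=0$, for $y$ in any bounded set. At $\epsilon=0$, it is
$$\dot y_1=-y_1+b_0\theta_1\max\{0,-w\},\qquad \dot y_k=-p_ky_k+u_kw-Y_k^0/b_0\quad(k=2,3),\tag{11}$$
where $w=\ell/D_{\rm in}$ if $\ell<0$, and $w=\ell/D_{\rm out}$ otherwise.

The equations for $(y_2,y_3)$ form a closed system. Set
$$\xi=-\frac{b_0\,\ell}{p_3\alpha_2x_2Y_2^0+p_2\alpha_3x_3Y_3^0}.$$
Because $p_2\ne p_3$, the pair $(\xi,\dot\xi)$ determines $(y_2,y_3)$. Applying $(d/dt+p_2)(d/dt+p_3)$ to $\ell$ gives
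$$\ddot\xi=T_j\dot\xi-\Delta_j\xi+1,$$
with $j={\rm in}$ for $\xi>0$ and $j={\rm out}$ for $\xi<0$. On side $j$, the quantity
$$Q_j=\Delta_j\dot\xi^2+T_j\dot\xi(1-\Delta_j\xi)+(1-\Delta_j\xi)^2$$
satisfies $\dot Q_j=T_jQ_j$. At $\xi=0$, $\dot\xi=s$, its value is $Q_j(s):=\Delta_js^2+T_js+1$.

Start at $\xi=0$ with speed $s_0\ge0$. The solution enters $\xi>0$ and spirals outwards. It returns to $\xi=0$ after a time $t_{\rm in}$, with speed $-s_1\le0$. In fact $s_1>0$, because $Q_{\rm in}(-s_1)>Q_{\rm in}(s_0)\ge Q_{\rm in}(0)$.

On the other side, the solution heads for $\xi=1/\Delta_{\rm out}>0$. It therefore returns to zero after a time $t_{\rm out}$, with speed $s_2\ge0$. Zero speed would give $\ddot\xi=1$, which is incompatible with arrival from $\xi<0$. Each of the quantities $1-\Delta_{\rm out}\xi-\kappa_i\dot\xi$ starts positive and decays exponentially at rate $\kappa_i$, so it stays positive. Hence $0<s_2<1/\kappa_2$.

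Both returns are transversal, so $s_0\mapsto s_2$ is continuous. It maps $[0,1/\kappa_2]$ into its interior and thus has a fixed point $s_0>0$. The vector field is continuous, so Liouville's formula gives the multiplier of the resulting periodic orbit as
$$e^{T_{\rm in}t_{\rm in}+T_{\rm out}t_{\rm out}}=\frac{Q_{\rm in}(-s_1)}{Q_{\rm out}(-s_1)}\cdot\frac{Q_{\rm out}(s_0)}{Q_{\rm in}(s_0)}.$$
The first ratio lies in $(0,1)$, because $\Delta_{\rm in}<\Delta_{\rm out}$ and $T_{\rm out}<0<T_{\rm in}$. So does the second, because
$$0<Q_{\rm out}(s_0)=(1-\kappa_1s_0)(1-\kappa_2s_0)<1<Q_{\rm in}(s_0).$$

Along this orbit, the first equation of (11) has a positive periodic solution, with multiplier $e^{-t_{\rm in}-t_{\rm out}}$. The return map of (11) to the plane $\ell=0$ thus has a fixed point with both eigenvalues in $(0,1)$. This map is the composition of two transversal passages of smooth flows, so it depends smoothly on $\epsilon$. The attracting fixed point persists for small $\epsilon>0$, which proves part 3.

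Finally, the inequality $E[\theta-2\theta_1]>0$, the conditions $f(0)<0$ and $f>0$ on $[\theta_1,1]$, the hyperbolic steady state and the transversal hyperbolic cycle all persist under small changes of the parameters. ∎

### Proof of Proposition 5

Write $g_k'=g'(\theta_k-W)\ge0$. Then $D=E[x]-E[g'(W-Y)]$, and the derivative of $\delta$ with respect to the size of the campaign is $D-E[x]$. Therefore
$$\mu=E[x]/D-1.$$
Also $r_k=\alpha_kbx_kS_k(x_k-Wg_k')\le\alpha_kx_kY_k/W$. By (1), the positive $r_k$ sum to at most $E[x]$.

Suppose (9) has at least two roots with nonnegative real parts, counted with multiplicity. Choose two of them, $s_1$ and $s_2$, that are both real or are complex conjugates. Then
$$\Pi_k:=(s_1+p_k)(s_2+p_k)\ge p_k^2\ge4(p_k-1).$$
Both roots satisfy $\sum_kr_k/(s+p_k)=D$. Subtracting the two equations, or differentiating at a double root, gives $\sum_kr_k/\Pi_k=0$. In particular, some $r_k$ is negative, and that type has $p_k>1$. Consequently,
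$$D=\sum_k\frac{r_k(s_2+p_k)}{\Pi_k}=\sum_k\frac{r_k(p_k-1)}{\Pi_k}<\frac14\sum_{r_k>0}r_k\le\frac{E[x]}4,$$
so $\mu>3$.

If $\mu\le3$, there is thus at most one such root, and it would be real and simple. But (9) is positive for large $s$, and it is positive at $s=0$ by (8) and static stability. A single simple root in $[0,\infty)$ is therefore impossible. All eigenvalues have negative real parts, which proves the first claim.

For sharpness, fix $d\in(0,1/4)$ and let $\gamma=3/4-2d$. For small $h>0$, set
$$W=h,\qquad b=1/h,\qquad Y=(h^2,h,1/2),\qquad x_k=Y_k/(1-Y_k).$$
Choose $\alpha$ so that the shares of matches $\nu_k=\alpha_kx_k/E[x]$ satisfy $\nu_2=h$ and $\nu_1(h-h^2)=\nu_3(1/2-h)$. This is a steady state, with $\nu_1\to1$ and $\nu_3\sim2h$.

Take any $h<\theta_1<\theta_2<\theta_3$. Since $0<x_1<x_2<x_3$, there is a smooth unbounded $g$ on $[0,\infty)$ with $g(0)=0$, $g'>0$ and $g(\theta_k-h)=x_k$, whose elasticities $e_k=Wg_k'/x_k$ are
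$$(e_1,e_2,e_3)=(1-d,\ \gamma/h,\ h).$$
It is the best response for the strictly convex cost with derivative $g^{-1}$. As $h\to0$,
$$\frac D{E[x]}=1-\sum_k\nu_ke_k\left(1-\frac{Y_k}W\right)\to d.$$
The vector with entries $r_k/E[x]=\nu_k(1-e_k)Y_k/W$ tends to $(0,-\gamma,1)$, and $p\to(1,1,2)$.

By (8), $Wf'(W)/E[x]\to1/4-d>0$, so the steady state is statically stable for small $h$. The polynomial (9) tends to
$$(s+1)(s^2-\rho s+2\rho),\qquad\rho=\frac1{4d}-1>0,$$
which has two roots with positive real parts. Finally, $\mu\to1/d-1$, which is arbitrarily close to $3$ when $d$ is close to $1/4$. ∎

## References

Aadland, D., D. Finnoff, and K. X. D. Huang (2013): "Syphilis cycles," *B.E. Journal of Economic Analysis & Policy*, 13. Also MPRA Paper 29297.

Achterberg, M. A., M. Sensi, and S. Sottile (2024): "A minimal model for multigroup adaptive SIS epidemics," arXiv:2407.17639.

Carmona, V., F. Fernández-Sánchez, and D. D. Novaes (2021): "A new simple proof for Lum–Chua's conjecture," *Nonlinear Analysis: Hybrid Systems*, 40, 100992.

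Freire, E., E. Ponce, F. Rodrigo, and F. Torres (1998): "Bifurcation sets of continuous piecewise linear systems with two zones," *International Journal of Bifurcation and Chaos*, 8, 2073–2097.

Guo, H., M. Y. Li, and Z. Shuai (2006): "Global stability of the endemic equilibrium of multigroup SIR epidemic models," *Canadian Applied Mathematics Quarterly*, 14, 259–284.

Hayashi, M. A. L. and M. C. Eisenberg (2016): "Effects of adaptive protective behavior on the dynamics of sexually transmitted infections," *Journal of Theoretical Biology*, 388, 119–130.

Heinsalu, S. (2019): "When abstinence increases prevalence," arXiv:1905.02073.

Kremer, M. (1996): "Integrating behavioral choice into epidemiological models of AIDS," *Quarterly Journal of Economics*, 111, 549–573.

Kremer, M. and C. Morcom (1998): "The effect of changing sexual activity on HIV prevalence," *Mathematical Biosciences*, 151, 99–122.

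Lajmanovich, A. and J. A. Yorke (1976): "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, 28, 221–236.

Muscillo, A., P. Pin, and T. Razzolini (2020): "Covid19: unless one gets everyone to act, policies may be ineffective or even backfire," arXiv:2003.14239.

Simpson, D. J. W. (2019): "Twenty Hopf-like bifurcations in piecewise-smooth dynamical systems," arXiv:1905.01329.

Velasco-Hernández, J. X., F. Brauer, and C. Castillo-Chavez (1996): "Effects of treatment and prevalence-dependent recruitment on the dynamics of a fatal disease," Biometrics Unit report BU-1247-MA, Cornell University.

Whitaker, L. and A. Renton (1992): "A theoretical problem of interpreting the recently reported increase in homosexual gonorrhoea," *European Journal of Epidemiology*, 8, 187–191.

Zhou, Y., S. A. Levin, and N. E. Leonard (2020): "Active control and sustained oscillations in actSIS epidemic dynamics," arXiv:2007.01424.
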